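# A Short Proof of the Randomized Concave Programming Bound for Choice Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

In choice network revenue management, a firm decides in each period which of its in-stock products to offer to customers who arrive independently from finitely many segments. Talluri showed that the value of the resulting dynamic program is at most the expected value of a randomized concave program ($RCP$), which is at most the value of a deterministic segment-based program ($SDCP$). The last value is at least that of the choice deterministic linear program ($CDLP$), and equals it when the segments have disjoint consideration sets. We give a short, self-contained proof of these results for arbitrary choice probabilities. The main bound follows by inserting one mixture of linear programming solutions into the Bellman equation. The proof uses no policies, auxiliary dynamic programs or duality.

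**Key words.** network revenue management, customer choice, randomized upper bounds

## 1 Introduction and literature review

A firm that sells bundles of limited resources must weigh each sale against the later sales it may displace. When customers choose among the products on offer, the dynamic program for this problem is too large to solve, and controls are computed from upper bounds. The standard bound is the $CDLP$ of Gallego, Iyengar, Phillips, and Dubey [2] and Liu and van Ryzin [6].

Talluri [8] (journal version [9]) introduced two more. $SDCP$ lets each customer segment see its own offer sets. $RCP$ also replaces expected arrivals by realized ones and averages the optimal value, as Talluri and van Ryzin [10] did for independent demand. For the model of §1.2 and §1.3, the main result of [8] is

$$V^{DP}\le V^{RCP}\le V^{SDCP},\qquad V^{CDLP}\le V^{SDCP},\tag{1}$$

with equality in the last relation when consideration sets are disjoint. The substantial part is the first inequality.

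We know of two approaches to it. The proof in [8] passes through two auxiliary recursions. The other approach, the shortest we have found, fixes a policy and takes its expected offer frequencies as a linear programming solution. Liu and van Ryzin [6] use it for $CDLP$, and Li, Wang, and Zhang [5, §2.2] give a compact recent account for one segment. Golrezaei, Nazerzadeh, and Rusmevichientong [4] and Feng, Niazadeh, and Saberi [1] apply it to a firm that knows the sequence of customer types; see also Gallego, Li, Truong, and Wang [3].

In this paper we (i) express $SDCP$ and $RCP$ through a single linear program, and (ii) show by mixing its solutions that its expected value dominates the Bellman recursion. The key step is Lemma 1, which concerns one customer and fixed right-hand sides. Section 3 compares the proof with the earlier ones and credits the ideas it borrows. Our Theorems 1–4 and Corollary 1 are numbered as in [8].

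### 1.1 Notation

There are $T$ periods and a finite set $J$ of products. Product $j$ earns $r_j$ and consumes the resource vector $A_j\ge0$. The index $j=0$ stands for no purchase, with $r_0=0$ and $A_0=0$. The initial capacity vector is $c_0\ge0$. The products in stock at capacity $c$ are $J(c)=\{j\in J: A_j\le c\}$. Vector inequalities are componentwise, and $e_l$ is the $l$th unit vector.

### 1.2 Demand model

The segments $\Lambda_1,\dots,\Lambda_T$ arriving in the $T$ periods are independent, with $\Pr(\Lambda_t=l)=\lambda_l$ for $l=0,\dots,L$. We write $\lambda=(\lambda_0,\dots,\lambda_L)$.

Segment $l$ has a consideration set $C_l\subseteq J$. Offered $S\subseteq J$, it chooses $j$ with probability $P_{lj}(S)$. This distribution is supported on $(S\cap C_l)\cup\{0\}$, depends on $S$ only through $S\cap C_l$, and is otherwise arbitrary. Segment $0$ represents a period without an arrival, so $C_0=\emptyset$.

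Sums over $j$ run over $S\cup\{0\}$, so that $\sum_jP_{lj}(S)=1$. Expected revenue and consumption are

$$R_l(S)=\sum_jP_{lj}(S)\,r_j,\qquad Q_l(S)=\sum_jP_{lj}(S)\,A_j .$$

### 1.3 Dynamic program

For $c\ge0$, let $V_{T+1}(c)=0$ and

$$V_t(c)=\max_{S\subseteq J(c)}\ \sum_{l=0}^L\lambda_l\sum_jP_{lj}(S)\,\big[r_j+V_{t+1}(c-A_j)\big].\tag{2}$$

Set $V^{DP}=V_1(c_0)$. This is equation (1) of [8] with the segments written out. The usual restriction $S\subseteq J(c)$, which keeps capacities nonnegative, is implicit there.

## 2 Approximations and upper bounds

### 2.1 Choice Deterministic Linear Program ($CDLP$)

With $x_S$ the fraction of time that $S\subseteq J$ is offered,

$$V^{CDLP}=\max_{x\ge0}\Big\{T\sum_{l,S}\lambda_lR_l(S)x_S\ :\ T\sum_{l,S}\lambda_lQ_l(S)x_S\le c_0,\ \ \sum_Sx_S\le1\Big\}.$$

### 2.2 The segment-based programs ($SDCP$ and $RCP$)

The definitions in [8] are

$$G_l(y,a)=\max_{w\ge0}\Big\{\sum_{S\subseteq C_l}R_l(S)w_S\ :\ \sum_{S\subseteq C_l}Q_l(S)w_S\le y,\ \ \sum_{S\subseteq C_l}w_S\le a\Big\},$$

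$$V^{SDCP}=\max_{y\ge0}\Big\{T\sum_lG_l(y_l,\lambda_l)\ :\ \sum_ly_l\le c_0/T\Big\},$$

$$V^{RCP}=E\Big[\max_{y\ge0}\Big\{\sum_{l,t}G_l\big(y_{lt},\mathbf 1_{[\Lambda_t=l]}\big)\ :\ \sum_{l,t}y_{lt}\le c_0\Big\}\Big].$$

Segment $0$ contributes nothing. As in the theorems of [8], $V^{RCP}$ is the exact expectation and not a sample average.

Both values come from one linear program. For customer counts $n=(n_0,\dots,n_L)\ge0$ and capacity $c\ge0$, let

$$F(n,c)=\max_{w\ge0}\Big\{\sum_{l,S}R_l(S)w_{lS}\ :\ \sum_{l,S}Q_l(S)w_{lS}\le c,\ \ \sum_Sw_{lS}\le n_l\ \ \forall l\Big\}.\tag{3}$$

Here $w_{lS}$ is the number of segment-$l$ customers shown $S$. We let $S$ range over all subsets of $J$, which only repeats columns. The feasible set is nonempty and compact, so the maximum is attained.

Let $N^t=e_{\Lambda_t}+\dots+e_{\Lambda_T}$ count the arrivals from period $t$ on, with $N^{T+1}=0$. Then

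$$V^{SDCP}=F(T\lambda,c_0),\qquad V^{RCP}=E\,F(N^1,c_0).\tag{4}$$

To see this, substitute the definition of $G_l$ and eliminate each $y$ by setting it equal to the consumption it must cover. For $SDCP$, multiplying the remaining variables by $T$ gives (3). For $RCP$, summing them over $t$ gives a solution of (3). Conversely, $w_{lS}$ can be split equally among the $N^1_l$ periods in which segment $l$ arrives. Neither operation changes total revenue or consumption.

### 2.3 Relationship between $SDCP$ and $CDLP$

**Theorem 1.** $V^{CDLP}\le V^{SDCP}$.

*Proof.* If $x$ is feasible for $CDLP$, then $w_{lS}=T\lambda_lx_S$ is feasible for $F(T\lambda,c_0)$ and earns the same revenue. □

**Theorem 2.** *If the sets $C_l$ are pairwise disjoint, then $V^{CDLP}=V^{SDCP}$.*

*Proof.* Let $w$ be optimal for $F(T\lambda,c_0)$. After assigning unused customers to $S=\emptyset$, we can write $w_{lS}=T\lambda_l\mu_l(S)$ with each $\mu_l$ a probability distribution. Draw sets $S_l\sim\mu_l$ independently, and let $x$ be the distribution of $S=\bigcup_l(S_l\cap C_l)$.

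Disjointness gives $S\cap C_l=S_l\cap C_l$, hence $R_l(S)=R_l(S_l)$ and $Q_l(S)=Q_l(S_l)$. So $x$ has the same revenue and consumption in $CDLP$ as $w$ has in (3). Theorem 1 gives the reverse inequality. □

### 2.4 $DP$, $SDCP$ and $RCP$

**Theorem 3.** $V^{RCP}\le V^{SDCP}$.

*Proof.* For each of the finitely many values $n$ of $N^1$, let $w(n)$ be optimal for $F(n,c_0)$. Since $E\,N^1=T\lambda$, the average $E\,w(N^1)$ is feasible for $F(T\lambda,c_0)$. It earns $V^{RCP}$. □

For the main bound, we average over one customer's choice instead of over the arrivals.

**Lemma 1.** *For all $n,c\ge0$, every segment $l$ and every $S\subseteq J(c)$,*

$$\sum_jP_{lj}(S)\,\big[r_j+F(n,c-A_j)\big]\ \le\ F(n+e_l,c).$$

*Proof.* Let $w^j$ be optimal for $F(n,c-A_j)$. Take $\sum_jP_{lj}(S)\,w^j$ and add $1$ to its $(l,S)$ coordinate. The result uses at most $n+e_l$ customers, consumes at most $\sum_jP_{lj}(S)\,[A_j+(c-A_j)]=c$, and earns the left-hand side. □

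**Theorem 4.** $V^{DP}\le V^{RCP}$.

*Proof.* We show by backward induction that $V_t(c)\le E\,F(N^t,c)$ for all $c\ge0$. Both sides vanish at $t=T+1$. For $t\le T$, let $S$ attain the maximum in (2). The induction hypothesis, Lemma 1, and the independence of $\Lambda_t$ and $N^{t+1}$ give, in turn,

$$\begin{aligned}
V_t(c)&\le E\sum_l\lambda_l\sum_jP_{lj}(S)\,\big[r_j+F(N^{t+1},c-A_j)\big]\\
&\le E\sum_l\lambda_l\,F(N^{t+1}+e_l,c)\ =\ E\,F(N^t,c).
\end{aligned}$$

Take $t=1$ and $c=c_0$. □

Theorems 2–4 together give the following.

**Corollary 1.** *If the sets $C_l$ are pairwise disjoint, then $V^{DP}\le V^{RCP}\le V^{CDLP}$.*

## 3 Comparison with earlier proofs

### 3.1 The original proof

The proof of Theorem 4 in [8] defines a second dynamic program, in which the firm observes the current segment. It then rewrites $RCP$ as a recursion and compares the two by induction and concavity. We keep the induction, and our mixing step is a form of the concavity argument. Both auxiliary recursions disappear, because Lemma 1 holds for each fixed $n$ and can be averaged afterwards.

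This also avoids a difficulty. The recursion for $RCP$ is stated in [8] as an identity, but it commits capacity before later arrivals are known. It therefore gives only a lower bound on $V^{RCP}$, although that is the direction the proof needs. For example, take $T=2$, one unit of capacity and $\lambda_0=\lambda_1=\lambda_2=1/3$, and let segment $l\in\{1,2\}$ always buy its own product, priced $l$, when it is offered. The recursion gives $12/9$, while $V^{RCP}=13/9$.

In the proof of Theorem 2 in [8], the segments' weights are used directly as $CDLP$ weights, and their total can exceed one. The standard independent coupling of §2.3 avoids this. Strauss and Talluri [7] prove a related equivalence for tree-structured consideration sets, after adding consistency constraints. Theorems 1 and 3 rest on the same ideas as in [8], namely relaxation and Jensen's inequality. These comments refer to the working paper [8], not to its journal version.

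### 3.2 The policy argument

To prove Theorem 4 in the manner of [1, 4, 6], one must:

1. construct the joint process of arrivals, offers and purchases under a policy;
2. show that some policy has expected revenue $V^{DP}$;
3. show that each purchase keeps its choice distribution when conditioned on the offer and on the entire arrival sequence, including future arrivals;
4. check the constraints and objective of (3) for the conditional expected offer counts.

These steps are routine, and the first three are often left to the reader. Our proof needs none of the first three, and it performs the fourth for a single customer. Purchases enter only as weights that sum to one. The only stochastic property used is the independence of $\Lambda_t$ from later arrivals.

The two proofs are related. Feeding the mixtures of Lemma 1 back into one another, in place of the optimal $w^j$, would rebuild the conditional offer counts. The saving is that they never have to be built or analyzed.

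Bounding a value function by a supersolution of its Bellman equation is classical, and Zhang and Adelman [12] use affine supersolutions for this model. Vera, Banerjee, and Gurvich [11] study one-step inequalities for hindsight linear programs in the opposite direction, up to a loss term, in order to bound regret. Their Lemma 1 removes one unit of a column from a solution, whereas ours adds one.

## 4 Conclusions

All the relations in (1) follow from four explicit constructions of feasible solutions, and the bound on the dynamic program needs only the one in Lemma 1.

The proof of Theorem 4 is unchanged if $S$ may depend on $l$, so $RCP$ also bounds the revenue of a firm that observes each customer's segment. It also contains the bound $V^{DP}\le V^{CDLP}$ of [2, 6] for arbitrary consideration sets. To obtain it, treat the market as one segment that arrives in every period and chooses $j$ with probability $\sum_l\lambda_lP_{lj}(S)$. Then (2) is unchanged, the arrival count is the constant $T$, and (3) is $CDLP$.
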